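# Sequent vs. Frege Calculi for Minimal Entailment

Claude

*Autonomous unpublished manuscript*

## Abstract

Beyersdorff and Chew (2014a) proved that Olivetti's sequent calculus MLK for propositional minimal entailment p-simulates his tableau system OTAB. We strengthen this to an exact description of MLK: up to polynomial-time translations, an MLK-proof is one formula together with two classical LK-proofs about it. It follows that tree-like MLK p-simulates full MLK, and also LK with loop formulae, a system exponentially stronger than OTAB. If one padding formula with new atoms may be added to the antecedent, then tree-like MLK becomes p-equivalent to extended Frege with McCarthy's circumscription schema. The padding cannot be dropped unless 3-SAT in $\ell$ variables has formulae of size $2^{o(\ell)}$. Finally, MLK is polynomially bounded if and only if NP has polynomial-size formulae and LK with substitution of $\bot$ for atoms is polynomially bounded.

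## 1 Introduction

Under minimal entailment, a conclusion only has to hold in the inclusion-minimal models of the premises. This is the basic case of circumscription (McCarthy 1980), and its propositional version is already $\Pi_2^p$-complete (Eiter and Gottlob 1993). A calculus for it must combine classical reasoning with arguments about minimality, and either part can make proofs long.

Olivetti (1992) introduced the sequent calculus MLK and the tableau system now called OTAB. Later systems include the tableau NTAB of Niemelä (1996) and the sequent calculus CIRC of Bonatti and Olivetti (2002). Beyersdorff and Chew (2014b) established that NTAB, CIRC and MLK strictly increase in strength. In the work closest to ours, Beyersdorff and Chew (2014a) showed that MLK p-simulates OTAB, and separated the two by an $n!$ lower bound for sequents of size about $n2^n$. They asked whether CIRC also simulates OTAB, and how proof lengths in MLK relate to those in Gentzen's classical calculus LK.

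These results compare MLK with systems of an analytic nature. Here we compare it with Frege-style systems, which allow arbitrary cuts. They extend LK by loop formulae (LOOP), by all instances of McCarthy's schema (MC), or by this schema and extension atoms (EMC).

Our main result characterises MLK by a system ENV, whose proofs consist of one formula, called an *envelope*, and two LK-proofs. We obtain

$$\mathrm{OTAB}\;<_p\;\mathrm{LOOP}\;<_p\;\text{tree-like MLK}\;\equiv_p\;\mathrm{MLK}\;\equiv_p\;\mathrm{ENV}\;\le_p\;\mathrm{EMC}.$$

Both separations are $2^n$ lower bounds for sequents of size $O(n)$. The last simulation can be reversed after padding: an EMC-proof translates efficiently into a tree-like MLK-proof of the same sequent with one extra antecedent formula, which does not affect its truth. Without padding, MLK does not even simulate MC, provided that 3-SAT in $\ell$ variables has no formulae of size $2^{o(\ell)}$.

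The idea is to replace minimality by a local condition. Call a model of a formula *locally minimal* if deleting any single atom falsifies the formula. This is the propositional form of pointwise circumscription (Lifschitz 1986), and a short formula expresses it. An envelope is a consequence of the antecedent whose locally minimal models satisfy both the antecedent and the succedent. We show that the disjunction of all antecedents of the minimal entailment sequents in an MLK-proof is an envelope. Conversely, MLK can make use of any envelope that LK certifies. Each simulation then comes down to writing a suitable formula.

We also address the two questions above. CIRC does not simulate OTAB. On refutations, MLK is p-equivalent to LK with substitution of $\bot$ for atoms, and this leads to an exact condition for MLK to be polynomially bounded.

Sections 2 and 3 fix notation and define the calculi. Section 4 proves the normal form, Section 5 the simulations and Section 6 the separations. Section 7 relates MLK to LK, and Section 8 lists open problems.

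## 2 Preliminaries

Formulae are built from atoms with $\bot,\top,\neg,\vee,\wedge,\to$, and $\leftrightarrow$ is an abbreviation. Size is the number of symbols. For a set $X$ of atoms, $A^{-X}$ results from $A$ by substituting $\bot$ for all atoms in $X$. We write $A^{-p}$ for $A^{-\{p\}}$.

**Minimal Entailment.** A model is the set of its true atoms. For finite sets $\Gamma,\Delta$ of formulae, the *M-sequent* $\Gamma\vdash_M\Delta$ is true if every $\subseteq$-minimal model of $\Gamma$ satisfies some member of $\Delta$. Commas in sequents denote unions, which need not be disjoint.

Throughout, $S$ denotes the sequent $\Gamma\vdash_M\Delta$ under consideration. We put $\gamma=\bigwedge\Gamma$ and $\delta=\bigvee\Delta$. The set of atoms of $S$ is $V$, and $\vec x$ lists these atoms. For a tuple $\vec\sigma=(\sigma_p)_{p\in V}$ of formulae, $A(\vec\sigma)$ denotes simultaneous substitution. We abbreviate $\bigwedge_p(\sigma_p\to\tau_p)$ by $\vec\sigma\le\vec\tau$.

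**Proof Complexity.** We use the framework of Cook and Reckhow (1979). A system $Q$ *simulates* $P$ if every $P$-proof has an at most polynomially longer $Q$-proof of the same statement. It *p-simulates* $P$, written $P\le_p Q$, if that proof is computable in polynomial time. We write $P<_pQ$ if, in addition, $P$ does not simulate $Q$, and $P\equiv_pQ$ for mutual p-simulation. A system is *polynomially bounded* if all true statements have polynomial-size proofs.

LK is the classical propositional sequent calculus with cut. Its proofs are closed under substitution. A proof is *tree-like* if each line is used at most once as a premise. Tree-like LK p-simulates LK (see Krajíček 1995). We need the following standard facts.

**Lemma 1.** *LK-proofs of the following sequents can be constructed in polynomial time.*

1. *The sequents $\vec\sigma\le\vec\tau,\ \vec\tau\le\vec\sigma,\ A(\vec\sigma)\vdash A(\vec\tau)$, and all true sequents without atoms.*
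2. *$A\vdash A^{-p}$, if $p$ has no positive occurrence in $A$.*
3. *$\{\vec z_{k+1}\le\vec z_k: 0\le k\le n\}\vdash\{\vec z_k\le\vec z_{k+1}:0\le k\le n\}$, for tuples of length $n$.*
4. *The sequents $\vdash T_0$, $\;T_{n+1}\vdash\;$ and $\;p,T_k^{-p}\vdash T_{k+1}$, for $p\in V$ and $0\le k\le n=|V|$. Here $T_k$ is a suitable polynomial-size formula saying that at least $k$ atoms of $V$ are true.*

*Proof.* Items 1 and 2 follow by induction on formulae. For item 2, prove simultaneously that $A^{-p}\vdash A$ when $p$ has no negative occurrence.

Item 3 is the pigeonhole principle, with pigeon $k$ sitting in hole $p$ if $z_{k,p}\wedge\neg z_{k+1,p}$. Buss (1987) constructs polynomial-size proofs of this principle.

His counting formulae also provide formulae $T_{j,k}$, saying that at least $k$ of $p_1,\dots,p_j$ are true, with short proofs of $T_{j,0}$, of $\neg T_{0,k+1}$ and of
$$T_{j+1,k+1}\leftrightarrow T_{j,k+1}\vee(T_{j,k}\wedge p_{j+1}).$$
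Item 4 follows for $T_k=T_{n,k}$ by induction on $j$. ∎

We describe LK-proofs by elementary arguments with polynomially many cases, and use item 1 without mention.

## 3 Proof systems for minimal entailment

**The calculus MLK** contains LK and the axioms $\Gamma\vdash_M\neg p$, where $p$ has no positive occurrence in $\Gamma$. It has the rules

$$\frac{\Gamma\vdash\Delta}{\Gamma\vdash_M\Delta}\;(\vdash\vdash_M)\qquad
\frac{\Gamma\vdash_M\Sigma,A\quad A,\Gamma\vdash_M\Lambda}{\Gamma\vdash_M\Sigma,\Lambda}\;(\text{M-cut})\qquad
\frac{\Gamma\vdash_M A\quad\Gamma\vdash_M\Delta}{\Gamma,A\vdash_M\Delta}\;(\bullet\vdash_M)$$

and the logical rules

$$\frac{\Gamma\vdash_M\Sigma,A\quad\Gamma\vdash_M\Sigma,B}{\Gamma\vdash_M\Sigma,A\wedge B}\qquad
\frac{A,\Gamma\vdash_M\Sigma\quad B,\Gamma\vdash_M\Sigma}{A\vee B,\Gamma\vdash_M\Sigma}\qquad
\frac{\Gamma\vdash_M\Sigma,A_i}{\Gamma\vdash_M\Sigma,A_1\vee A_2}$$

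$$\frac{A,\Gamma\vdash_M\Sigma}{\Gamma\vdash_M\Sigma,\neg A}\qquad
\frac{A,\Gamma\vdash_M\Sigma,B}{\Gamma\vdash_M\Sigma,A\to B}.$$

Beyersdorff and Chew (2014a) display $(\bullet\vdash_M)$ with a set in place of $A$, but apply it to single formulae only. The rule is unsound for arbitrary sets, as the premises $a\vee b\vdash_M a,b$ and $a\vee b\vdash_M\neg a,\neg b$ show.

**The tableau OTAB** starts from one branch containing $TA$ for all $A\in\Gamma$ and $FA$ for all $A\in\Delta$. Formulae have the following components.

| Conjunctive | Components | Disjunctive | Components |
|---|---|---|---|
| $A\wedge B$ | $A,\ B$ | $A\vee B$ | $A,\ B$ |
| $\neg(A\vee B)$ | $\neg A,\ \neg B$ | $\neg(A\wedge B)$ | $\neg A,\ \neg B$ |
| $\neg(A\to B)$ | $A,\ \neg B$ | $A\to B$ | $\neg A,\ B$ |

The only component of $\neg\neg A$ is $A$. Components inherit the sign. Expanding a $T$-signed conjunctive formula, an $F$-signed disjunctive formula or a double negation appends its components to the branch. In the other cases the branch splits, with one component on each side. A node is expanded at most once on each branch.

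A branch $\mathcal B$ is *completed* if all its unexpanded formulae are literals. It is *$T$-closed* if it contains a pair $TA,T\neg A$. It is *closed* if it is $T$-closed or contains a pair $FA,F\neg A$ or $TA,FA$. Let $\mathrm{At}(\mathcal B)$ be the set of atoms $p$ with $Tp$ on $\mathcal B$. The branch is *ignorable*

- of type 1 if it is completed and contains $F\neg a$ for an atom $a\notin\mathrm{At}(\mathcal B)$;
- of type 2 if $\mathrm{At}(\mathcal B')\subsetneq\mathrm{At}(\mathcal B)$ for some completed branch $\mathcal B'$ that is not $T$-closed.

An OTAB-proof is a tableau whose branches are all closed or ignorable.

**Frege-style systems.** The instances of McCarthy's schema for $S$ are the formulae
$$C(\vec\sigma)\;=\;\big(\gamma(\vec\sigma)\wedge\vec\sigma\le\vec x\big)\to\vec x\le\vec\sigma .$$
If $\vec\sigma$ just replaces the atoms of some $X\subseteq V$ by $\bot$, the instance is equivalent to
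$$L_X\;=\;\gamma^{-X}\to\bigwedge_{p\in X}\neg p .$$
These are the loop formulae of Lee and Lin (2006), which we admit for arbitrary $X$.

An *extension sequence* is a list of formulae $q_j\leftrightarrow\varphi_j$ for $1\le j\le m$, where the $q_j$ are distinct new atoms and $\varphi_j$ is a formula over $V\cup\{q_1,\dots,q_{j-1}\}$.

**Definition 2.** An *EMC-proof* of $S$ consists of an extension sequence $E$, a set $\mathcal C$ of instances $C(\vec\sigma)$ over $V$ and the extension atoms, and an LK-proof of $E,\mathcal C,\Gamma\vdash\Delta$. It is an *MC-proof* if $E$ is empty. A *LOOP-proof* of $S$ consists of a set $\mathcal L$ of loop formulae and an LK-proof of $\mathcal L,\Gamma\vdash\Delta$.

Minimal models of $\Gamma$ satisfy all instances, and every other model of $\Gamma$ falsifies a loop formula. So all three systems are sound and complete.

## 4 A normal form for MLK

For a formula $U$ over $V$ put
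$$\lambda_U=\bigwedge_{p\in V}\neg(p\wedge U^{-p}).$$
The models of $U\wedge\lambda_U$ are the locally minimal models of $U$.

**Definition 3.** A formula $U$ over $V$ is an *envelope* for $S$ if the classical sequents
$$\text{(E1)}\quad\gamma\vdash U\qquad\qquad\text{(E2)}\quad U,\lambda_U\vdash\gamma\wedge\delta$$
are true. An *ENV-proof* of $S$ is such a formula together with LK-proofs of (E1) and (E2).

If $D$ is $U$ or a disjunct of $U$, then there is a short LK-proof of
$$\lambda_U,\ D^{-p}\vdash\neg p. \tag{1}$$

**Lemma 4.** *Let $U$ be an envelope for $S$ and let $M\models U$. There is a chain $M=M_0\supset\dots\supset M_k$ of models of $U$, with $k\ge0$, in which each step deletes one atom and $M_k\models\gamma\wedge\delta$. In particular, $S$ is true.*

*Proof.* Delete single atoms for as long as this is possible without falsifying $U$, and then apply (E2). A minimal model of $\Gamma$ satisfies $U$ by (E1). Its chain must have $k=0$, so it satisfies $\delta$. ∎

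We first extract an envelope from a proof.

**Lemma 5.** *An MLK-proof $\pi$ of $S$ can be transformed in polynomial time into an ENV-proof of $S$ whose envelope has size $O(|\pi|)$.*

*Proof.* Substitute $\bot$ for all atoms outside $V$. This preserves all inferences and axioms, except that an axiom $\Gamma'\vdash_M\neg p$ with $p\notin V$ acquires the succedent $\neg\bot$. We derive such sequents classically and apply $(\vdash\vdash_M)$. Next, discard all lines on which the end-sequent does not depend.

Let $\Gamma_i\vdash_M\Delta_i$, for $1\le i\le t$, be the remaining M-sequents in order, so that the last one is $S$. Put
$$\gamma_i=\bigwedge\Gamma_i,\qquad U=\gamma_1\vee\dots\vee\gamma_t .$$
This formula has size $O(|\pi|)$, and (E1) is immediate. We prove (E2) by two inductions. Each step adds a derivation of polynomial size to a single dag-like LK-proof.

**First induction** (on increasing $i$): we derive $\lambda_U,\Gamma_i\vdash\Delta_i$.

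For an axiom $\Gamma_i\vdash_M\neg p$, Lemma 1(2) gives $\Gamma_i\vdash\gamma_i^{-p}$, and we apply (1). For $(\vdash\vdash_M)$ we weaken the classical premise, whose LK-proof is part of $\pi$. For $(\bullet\vdash_M)$ we weaken the sequent obtained for the right premise. An M-cut becomes weakenings and a cut. Each logical rule becomes the corresponding LK-rule with side formula $\lambda_U$.

**Second induction** (on decreasing $i$): we derive $\lambda_U,\gamma_i\vdash\gamma$.

This is trivial for $i=t$. For $i<t$, sequent $i$ is a premise of an inference whose conclusion is an M-sequent $j>i$. It suffices to derive $\lambda_U,\gamma_i\vdash\gamma_j$.

- If the inference introduces $A\vee B$ on the left, use $A\vdash A\vee B$ or $B\vdash A\vee B$.
- If it is $(\bullet\vdash_M)$, then both premises have antecedent $\Gamma_i$. The left one is $\Gamma_i\vdash_M A$, and $\Gamma_j=\Gamma_i\cup\{A\}$. The first induction supplies $\lambda_U,\Gamma_i\vdash A$.
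- In all other cases $\Gamma_j\subseteq\Gamma_i$.

The second induction yields $U,\lambda_U\vdash\gamma$. Together with the case $i=t$ of the first, this gives (E2). ∎

**Lemma 6.** *An ENV-proof of $S$ can be transformed in polynomial time into a tree-like MLK-proof of $S$.*

*Proof.* Let $U$ be the envelope. We say that an M-sequent is obtained *classically* if it comes from a tree-like LK-proof by $(\vdash\vdash_M)$.

Fix $p\in V$. Let $U^{+p}$ result from $U$ by substituting $\top$ for $p$, and put $W=U^{-p}\wedge U^{+p}$. As $p$ does not occur in $W$, the sequent $W\vdash_M\neg p$ is an axiom. A case distinction on $p$ gives $W\vdash_M U$ classically. We continue with

$$\dfrac{\dfrac{W\vdash_M U\qquad W\vdash_M\neg p}{W,U\vdash_M\neg p}}{U\vdash_M W\to\neg p}$$

Since $p,U\vdash U^{+p}$, we obtain $W\to\neg p,\ U\vdash_M\neg(p\wedge U^{-p})$ classically. An M-cut gives $U\vdash_M\neg(p\wedge U^{-p})$. Taking the conjunction over all $p$ yields $U\vdash_M\lambda_U$.

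By (E2), both $\lambda_U,U\vdash_M\gamma$ and $\lambda_U,U\vdash_M\Delta$ are obtained classically. Using two copies of the preceding derivation, we cut out $\lambda_U$ from each and infer

$$\frac{U\vdash_M\gamma\qquad U\vdash_M\Delta}{U,\gamma\vdash_M\Delta}\;(\bullet\vdash_M).$$

Each member of $\Gamma$ follows classically from $\gamma$. We can therefore add these members to the antecedent one at a time by $(\bullet\vdash_M)$, reaching $U,\gamma,\Gamma\vdash_M\Delta$. Finally, we remove $U$ and $\gamma$ by M-cuts with $\gamma,\Gamma\vdash_M U$ and $\Gamma\vdash_M\gamma$. Both are obtained classically, the former by (E1). The whole derivation is tree-like. ∎

Lemmas 5 and 6 combine to the normal form.

**Theorem 7.** *MLK, tree-like MLK and ENV are p-equivalent.*

## 5 Simulating Frege systems by MLK

We begin by placing the tableau below LOOP.

**Lemma 8.** *LOOP p-simulates OTAB.*

*Proof.* Fix an OTAB-proof of $S$. Call a branch *good* if it is completed and not $T$-closed. Let $\mathcal L$ consist of the formulae $L_{V\setminus\mathrm{At}(\mathcal B')}$ for all good branches $\mathcal B'$.

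If $\mathcal B'$ is good, then $M=\mathrm{At}(\mathcal B')$ satisfies every $T$-signed formula on $\mathcal B'$, by induction from the literals upwards. Hence $M\models\gamma$. Evaluating $\gamma$ gives a short LK-proof of $M\vdash\gamma^{-(V\setminus M)}$, and thus of
$$\mathcal L,\ \mathrm{At}(\mathcal B')\vdash\neg a\qquad\text{for }a\in V\setminus\mathrm{At}(\mathcal B'). \tag{2}$$

Read $TA$ as $A$ and $FA$ as $\neg A$, and let $[\mathcal B]$ be the set of formulae so obtained from a branch $\mathcal B$. We derive $\mathcal L,[\mathcal B]\vdash\;$ for every branch.

- For closed branches this is immediate.
- A type-1 branch that is not closed is good. We use (2) with $\mathcal B'=\mathcal B$ and the atom $a$ from the definition of type 1.
- For a type-2 branch we use (2) with the witnessing branch $\mathcal B'$ and any $a\in\mathrm{At}(\mathcal B)\setminus\mathrm{At}(\mathcal B')$.

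Under our reading, an expanded formula implies each appended component or, if the branch splits, the disjunction of the two components. So we can undo the expansions one by one with cuts. We arrive at $\mathcal L,\Gamma,\{\neg A:A\in\Delta\}\vdash\;$, and hence at $\mathcal L,\Gamma\vdash\Delta$. ∎

**Theorem 9.** *Tree-like MLK p-simulates LOOP, and hence OTAB.*

*Proof.* Suppose that a LOOP-proof of $S$ uses the formulae $L_X$ for $X\in\mathcal X$. Put
$$U=\gamma\vee\bigvee_{X\in\mathcal X}\gamma^{-X}.$$
Then (E1) is immediate. For $p\in X\in\mathcal X$ we have $(\gamma^{-X})^{-p}=\gamma^{-X}$, so (1) gives $\lambda_U,\gamma^{-X}\vdash\neg p$.

This has two consequences. First, $\lambda_U\vdash L_X$. Second, $\lambda_U,\gamma^{-X}\vdash\gamma$, because $\gamma^{-X}$ and $\gamma$ are equivalent when all atoms of $X$ are false. Thus $U$ and $\lambda_U$ imply $\gamma$ and all the loop formulae used. The given proof now yields $\delta$, which establishes (E2). Apply Lemma 6. ∎

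To reach EMC we need room for the extension atoms. New atoms inside an MLK-proof do not provide it, as Lemma 5 shows. We therefore put them into the end-sequent.

**Definition 10.** For new atoms $Q=\{q_1,\dots,q_m\}$, the *padded sequent* $S[m]$ is
$$\Gamma,\ \delta\vee(q_1\wedge\dots\wedge q_m)\ \vdash_M\ \Delta .$$

A model of the padded antecedent that falsifies $\delta$ has the form $M\cup Q$ with $M\subseteq V$. It is minimal exactly if $M$ is a minimal model of $\Gamma$. Hence $S[m]$ is true if and only if $S$ is.

Simulations that permit such a change of the statement are called *effective* (Pitassi and Santhanam 2010). Buss and Thapen (2021) similarly use spare atoms to relate redundancy systems without new variables to extended resolution. Kołodziejczyk and Thapen (2024) obtain strong simulations from local minimality in the lexicographic order.

The next lemma turns an EMC-proof into a provably correct circuit that finds a model of $\gamma\wedge\delta$ inside each model of $\gamma$.

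**Lemma 11.** *From an EMC-proof of $S$ we can construct in polynomial time an extension sequence $E^*$, a tuple $\vec y$ of its extension atoms, and an LK-proof of*
$$E^*,\gamma\vdash\gamma(\vec y)\wedge\delta(\vec y)\wedge\vec y\le\vec x .$$

*Proof.* Let the proof use $E$ and $C(\vec\sigma_1),\dots,C(\vec\sigma_r)$. Extend $E$ to $E'$ by defining new atoms $\vec x'$ as follows. They equal $\vec\sigma_i$ for the least $i$ such that $C(\vec\sigma_i)$ is false, and they equal $\vec x$ if there is no such $i$.

In the first case $\gamma(\vec x')$ and $\vec x'\le\vec x$ hold, while $\vec x\le\vec x'$ fails. In the second case the given proof derives $\delta$ from $\gamma$. Distinguishing the $r+1$ possibilities, we obtain LK-proofs of
$$E',\gamma\vdash\gamma(\vec x')\wedge\vec x'\le\vec x\qquad\text{and}\qquad E',\gamma,\ \vec x\le\vec x'\vdash\delta. \tag{3}$$

Let $n=|V|$ and $\vec x_0=\vec x$. Take $n+1$ copies of $E'$ with disjoint extension atoms, where copy $k$ has input $\vec x_k$ and output $\vec x_{k+1}$. From these definitions and $\gamma$, the first sequent of (3) successively gives $\gamma(\vec x_k)$, $\vec x_{k+1}\le\vec x_k$ and $\vec x_k\le\vec x$. Lemma 1(3) and the second sequent then give $\bigvee_{k\le n}\delta(\vec x_k)$.

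Define $\vec y$ to be $\vec x_k$ for the least $k\le n$ with $\delta(\vec x_k)$, and $\vec x$ if there is none. Let $E^*$ consist of the copies and these definitions. A case distinction on $k$ finishes the proof. ∎

**Theorem 12.** *Up to padding, tree-like MLK and EMC are p-equivalent. More precisely:*

1. *From an EMC-proof of $S$ we can compute in polynomial time a number $m$ and a tree-like MLK-proof of $S[m]$.*
2. *From an MLK-proof of $S$, or of any $S[m]$, we can compute in polynomial time an EMC-proof of $S$.*

*Proof.* For item 1, take $E^*$ and $\vec y$ from Lemma 11. Write the members of $E^*$ as $e_j=(q_j\leftrightarrow\varphi_j)$ for $1\le j\le m$, and use the $q_j$ as padding atoms. Define
$$P_k=\gamma\wedge\bigwedge_{j\le k}e_j\wedge\bigwedge_{j>k}q_j\quad(0\le k\le m),\qquad R=\gamma(\vec y)\wedge\delta(\vec y)\wedge\vec y\le\vec x,$$
$$U=P_0\vee\dots\vee P_m\vee R\vee(\gamma\wedge\delta).$$
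Thus $P_k$ says that the first $k$ extension atoms have their intended values and the others are still true.

We show that $U$ is an envelope for $S[m]$, with $\lambda_U$ taken over $V\cup Q$. The padded antecedent implies $(\gamma\wedge\delta)\vee P_0$, which gives (E1). For (E2) we derive each disjunct from the preceding one, assuming $\lambda_U$.

*From $P_{k-1}$ to $P_k$.* The formula $P_{k-1}$ implies $q_k$. This atom does not occur in $\gamma$, in $e_1,\dots,e_{k-1}$ or in $\varphi_k$. Hence $P_{k-1},\neg\varphi_k\vdash P_k^{-q_k}$. By (1), the assumption $\neg\varphi_k$ would therefore give $\neg q_k$. So $\varphi_k$ holds, and with it $e_k$ and $P_k$.

*From $P_m$ to $R$.* This is Lemma 11.

*From $R$ to $\gamma\wedge\delta$.* An atom $p\in V$ occurs in $R$ only in the conjunct $y_p\to p$. Hence $R,\neg y_p\vdash R^{-p}$, and (1) gives $p\to y_p$. So $\vec x$ and $\vec y$ agree, and $\gamma\wedge\delta$ follows.

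As $\gamma\wedge\delta$ implies the padded antecedent and $\delta$, we have an LK-proof of (E2). Lemma 6 completes item 1.

For item 2, Lemma 5 provides an ENV-proof with an envelope $U$ over $V\cup Q$, where $Q=\emptyset$ in the unpadded case. Put $N=|V\cup Q|$ and $\vec z_0=(\vec x,\top,\dots,\top)$. For $0\le k\le N$ define a tuple $\vec z_{k+1}$ of extension atoms. It agrees with $\vec z_k$, except that the first coordinate $p$ satisfying $z_{k,p}\wedge U^{-p}(\vec z_k)$, if there is one, becomes false.

Assume these definitions and $\gamma$. Then (E1) gives $U(\vec z_0)$. Case distinctions on the chosen coordinate successively give $U(\vec z_{k+1})$ and $\vec z_{k+1}\le\vec z_k$. They also show that $\vec z_k\le\vec z_{k+1}$ implies $\lambda_U(\vec z_k)$.

Let $\vec y_k$ be the $V$-part of $\vec z_k$. By Lemma 1(3) and (E2),
$$\bigvee_{k\le N}\big(\gamma(\vec y_k)\wedge\delta(\vec y_k)\wedge\vec y_k\le\vec x\big).$$
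In case $k$, the instance $C(\vec y_k)$ shows that $\vec y_k$ and $\vec x$ agree, and $\delta$ follows. This is an EMC-proof of $S$. ∎

In item 1 any larger $m$ works as well, at polynomial cost in $m$, since we can append definitions $q_j\leftrightarrow\top$.

The theorem also covers EF+$\forall$red, the extended Frege system for quantified Boolean formulae. From an EF+$\forall$red refutation of $\exists\vec x\,\forall\vec y\,\psi$, one can compute in polynomial time circuits $\vec f$ and an extended Frege refutation of $\psi(\vec x,\vec f(\vec x))$ (Beyersdorff and Pich 2016). For $\psi=\gamma\wedge\neg\delta\wedge C(\vec y)$, this amounts to an EMC-proof of $S$.

**Corollary 13.** *An EF+$\forall$red refutation of $\exists\vec x\,\forall\vec y\,(\gamma\wedge\neg\delta\wedge C(\vec y))$ can be transformed in polynomial time into a tree-like MLK-proof of a padded sequent $S[m]$.*

## 6 Separating the systems

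For atoms $a_1,b_1,\dots,a_n,b_n$ and $s\in\{0,1\}^n$ we put
$$\mathrm{Dual}=\bigwedge_i(a_i\leftrightarrow\neg b_i),\qquad D_s=\{a_i:s_i=1\}\cup\{b_i:s_i=0\}.$$
The sets $D_s$ are the models of Dual, and they are pairwise incomparable.

Our first theorem shows that both steps from OTAB to MLK are exponential. Its second family is modelled on the equality formulae of Beyersdorff, Blinkhorn and Hinde (2019). For logic programs, the need for many loop formulae was studied by Lifschitz and Razborov (2006).

**Theorem 14.**

1. *There are sequents of size $O(n)$ that have polynomial-size LOOP-proofs and require $2^n$ branches in OTAB.*
2. *There are sequents of size $O(n)$ that have polynomial-size tree-like MLK-proofs and require $2^n$ loop formulae in LOOP.*

*Proof.* For item 1 take $a_1\vee b_1,\dots,a_n\vee b_n\vdash_M\neg c$. It follows at once from $L_{\{c\}}=\gamma\to\neg c$.

No branch of a tableau for this sequent is closed. Every branch has $|\mathrm{At}(\mathcal B)|\le n$, with equality for completed branches, so no branch is ignorable of type 2. In a proof, all branches must therefore be of type 1, and hence completed. Each of them splits $n$ times, which gives $2^n$ branches.

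For item 2 let $Y=\{y_1,\dots,y_n\}$ and take
$$\mathrm{Dual},\ \ \Big(u\wedge\bigwedge Y\Big)\vee\Big(\neg u\wedge\bigwedge_i(y_i\leftrightarrow a_i)\Big)\ \vdash_M\ \neg u .$$
Put $U=\mathrm{Dual}\wedge\bigwedge_i(a_i\to y_i)$. Then (E1) has a short proof. We have $U^{-u}=U$ and $U,\neg a_i\vdash U^{-y_i}$. By (1), $U$ and $\lambda_U$ imply $\neg u$ and all $y_i\to a_i$, which proves (E2). Lemma 6 gives the upper bound.

For each $s$, the model $M_s=D_s\cup Y\cup\{u\}$ satisfies $\gamma\wedge\neg\delta$. Any LOOP-proof must use some $L_X$ that is false in $M_s$. Then $M_s\setminus X$ is a proper subset of $M_s$ satisfying $\gamma$. The only such subset is $D_s\cup\{y_i:s_i=1\}$. Hence $X\cap Y$ determines $s$, and $2^n$ different sets $X$ are needed. ∎

Next we show that the simulation of OTAB cannot be carried out in CIRC. We only need the following property of the rules of Bonatti and Olivetti (2002), for the case that all atoms are minimised. Each circumscription sequent in a proof of $S$ is given by disjoint sets $P,N$ of atoms assumed true and false, with $P=N=\emptyset$ for the end-sequent. It is either obtained by a case distinction on one further atom, or it is *initial*, that is, obtained from a classical provability or unprovability premise. For an initial sequent, either $P,\{\neg p:p\in N\},\Gamma\vdash\Delta$ is true, or a proper subset of $P$ satisfies $\Gamma$.

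**Theorem 15.** *The sequents $\bigvee_{i\le n}(a_i\wedge b_i)\vdash_M\neg c$ have polynomial-size OTAB-proofs and require CIRC-proofs of size at least $2^n$.*

*Proof.* The fully expanded tableau has $n$ branches, all ignorable of type 1.

In a CIRC-proof, follow the case distinctions according to the model $D_s\cup\{c\}$ until an initial sequent $(P,N)$ is reached. No subset of this model satisfies $\Gamma$. So $P,\{\neg p:p\in N\},\Gamma\vdash\neg c$ must be true.

Since $c\notin N$, the set $N$ meets each pair $\{a_i,b_i\}$, for otherwise $P\cup\{a_i,b_i,c\}$ would be a countermodel. As $N$ is disjoint from $D_s$, it determines $s$. Thus the proof contains $2^n$ different initial sequents. ∎

We now turn to the padding in Theorem 12. An instance of McCarthy's schema can delete many atoms at once, whereas an envelope must accept intermediate models. We construct sequents for which some intermediate models look random, although they certify satisfiability. The encoding is a linear resilient function in the sense of Chor et al. (1985).

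Encode a 3-CNF in $\ell$ variables by $n=O(\ell^3)$ bits, one for each possible clause. Let $f(\ell)$ be the least size of a formula that decides satisfiability from this encoding. The non-uniform version of the exponential time hypothesis of Impagliazzo and Paturi (2001) implies that $f(\ell)$ is not $2^{o(\ell)}$.

**Theorem 16.** *There are sequents $S_\ell$ with MC-proofs of size polynomial in $\ell$ such that every MLK-proof of $S_\ell$ has size at least $f(\ell)\cdot2^{-o(\ell)}$. Hence MLK does not simulate MC unless $f(\ell)=2^{o(\ell)}$.*

*Proof.* **The sequents.** Let $d=\lceil\log_2(2\ell)\rceil$ and $t=\lceil\ell/d\rceil$. Let $\mathbb F$ be the field with $2^d$ elements, identified with $\{0,1\}^d$ by a basis over $\mathbb F_2$. Call the members of $I=\{1,\dots,\ell\}\times\{0,1\}$ *cells*, and choose distinct $\alpha_c\in\mathbb F$ for $c\in I$. With $0^0=1$, define
$$H:\mathbb F^I\to\mathbb F^t,\qquad H(v)=\Big(\sum_{c\in I}v_c\,\alpha_c^{\,j}\Big)_{0\le j<t}.$$
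Vandermonde matrices are invertible. So for every $z\in\mathbb F^t$ and every $J\subseteq I$ of size $t$,
$$\text{restriction is a bijection from }H^{-1}(z)\text{ onto }\mathbb F^{I\setminus J}. \tag{4}$$

Besides the atoms of Dual we use atoms $r_{c,e}$ for $c\in I$ and $e\in\mathbb F$. For $i\le\ell$, let $h_i$ be a polynomial-size formula for the parity of those $r_{c,e}$ for which the $i$th bit of $(e\alpha_c^{\,j})_{j<t}$ is 1. In the model $\{r_{c,v_c}:c\in I\}$, the value of $h_i$ is the $i$th bit of $H(v)$. Put
$$O_c=\bigvee_e r_{c,e},\qquad\mathrm{Full}=\bigwedge_cO_c,\qquad\mathrm{Half}=\bigwedge_{i\le\ell}\big(O_{(i,0)}\leftrightarrow\neg O_{(i,1)}\big).$$
Let $A(\vec a,\vec w)$ be a polynomial-size formula saying that $\vec w$ satisfies the 3-CNF encoded by $\vec a$. The sequent $S_\ell$ is
$$\mathrm{Dual},\ \ \big(\mathrm{Full}\wedge A(\vec a,h_1,\dots,h_\ell)\big)\vee\big(\mathrm{Half}\wedge A(\vec a,O_{(1,1)},\dots,O_{(\ell,1)})\big)\ \vdash_M\ \mathrm{Half}.$$

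**The upper bound.** Let $\vec\sigma$ fix the atoms of Dual, replace $r_{(i,1),e}$ by $r_{(i,1),e}\wedge h_i$, and replace $r_{(i,0),e}$ by $r_{(i,0),e}\wedge\neg h_i$. Then $\vec\sigma\le\vec x$.

We argue in LK from $\Gamma$ and $C(\vec\sigma)$. The second disjunct of the antecedent gives Half directly. Under the first, $O_{(i,1)}(\vec\sigma)$ is equivalent to $h_i$, and $O_{(i,0)}(\vec\sigma)$ is equivalent to $\neg h_i$. So $\vec\sigma$ satisfies the second disjunct, and we have $\gamma(\vec\sigma)$ and $\mathrm{Half}(\vec\sigma)$. By $C(\vec\sigma)$, the tuples $\vec\sigma$ and $\vec x$ agree, and Half follows.

**The lower bound.** By Lemma 5, an MLK-proof $\pi$ of $S_\ell$ yields an envelope $U$ of size $O(|\pi|)$. For a partial function $v$ from $I$ to $\mathbb F$ put
$$M(s,v)=D_s\cup\{r_{c,v_c}:c\in\operatorname{dom}v\}.$$
Choose a *sample* by picking $J\subseteq I$ of size $t$ uniformly, and then $v'\in\mathbb F^{I\setminus J}$ uniformly. The number of choices for $J$ is $B=\binom{2\ell}{t}$, which is $2^{o(\ell)}$ because $t=o(\ell)$.

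If $s$ encodes an unsatisfiable 3-CNF, then no subset of $M(s,v')$ satisfies $\gamma$. By Lemma 4, $M(s,v')\not\models U$ for all samples.

Suppose instead that $w$ satisfies the 3-CNF encoded by $s$. Fix $z\in\mathbb F^t$ whose first $\ell$ bits are $w$. For each $v\in H^{-1}(z)$, the model $M(s,v)$ satisfies $\gamma$, and hence $U$. Its chain from Lemma 4 ends in a model of Dual and Half. The chain therefore retains $D_s$ and empties exactly $\ell\ge t$ cells, one in each step. After $t$ steps it reaches a model $M(s,v|_{I\setminus J})$ of $U$, for some $J$ of size $t$.

One set $J$ arises in this way for at least a fraction $1/B$ of all $v\in H^{-1}(z)$. By (4), a random sample thus satisfies $M(s,v')\models U$ with probability at least $B^{-2}$.

We fix the randomness as in Adleman (1978). For a satisfiable $s$, the probability that $nB^2$ independent samples all fail is at most $e^{-n}<2^{-n}$. So a single list of $nB^2$ samples contains a successful one for every satisfiable $s$.

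For each sample in this list, substitute its truth values for the atoms $r_{c,e}$ in $U$, and substitute $\neg a_i$ for $b_i$. The disjunction of the resulting formulae decides satisfiability. Hence $f(\ell)=O(nB^2|\pi|)$, as required. ∎

## 7 Comparing MLK and LK

Let $\mathrm{LK}^\bot$ be LK with the additional rule that infers $\Pi^{-p}\vdash\Lambda^{-p}$ from $\Pi\vdash\Lambda$. This is a restricted substitution rule, so extended Frege p-simulates $\mathrm{LK}^\bot$ (see Krajíček 1995). Allowing substitution of both constants gives the full strength of extended Frege (Buss 1995).

Envelopes can absorb the new rule.

**Lemma 17.** *Given $S$, a formula $U$ over $V$ and $\mathrm{LK}^\bot$-proofs of (E1) and (E2), we can construct an MLK-proof of $S$ in polynomial time.*

*Proof.* Substitute $\bot$ for all atoms outside $V$. Substitution inferences on these atoms become repetitions, and all other inferences remain correct. List the lines of both proofs in order as $\Pi_i\vdash\Lambda_i$, and put
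$$N_i=\bigwedge\Pi_i\wedge\neg\bigvee\Lambda_i,\qquad U'=U\vee\bigvee_iN_i .$$
Since $\gamma\wedge\neg U$ is one of the $N_i$, the sequent $\gamma\vdash U'$ has a short LK-proof.

We derive $\lambda_{U'}\vdash\neg N_i$ in LK by induction on $i$. For axioms and inferences of LK, repeat the step with side formula $\lambda_{U'}$. Suppose that line $i$ comes from line $j$ by substituting $\bot$ for $p$. Then $N_i$ implies $N_j^{-p}$. By (1) we obtain $\neg p$, and hence $N_j$. This contradicts the sequent already derived for $j$.

Consequently $U',\lambda_{U'}\vdash U$. By (1) we also have $\lambda_{U'}\vdash\lambda_U$. The sequent $\lambda_{U'}\vdash\neg N_i$ for the line (E2) now gives $U',\lambda_{U'}\vdash\gamma\wedge\delta$. So we have an ENV-proof with envelope $U'$, and Lemma 6 applies. ∎

**Theorem 18.** *MLK-proofs of $\Gamma\vdash_M\emptyset$ and $\mathrm{LK}^\bot$-proofs of $\Gamma\vdash\emptyset$ can be translated into each other in polynomial time.*

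*Proof.* Given an $\mathrm{LK}^\bot$-proof, apply Lemma 17 with $U=\bot$.

Given an MLK-proof, take the ENV-proof from Lemma 5. As $\delta=\bot$, (E2) yields
$$U\vdash\bigvee_{p\in V}(p\wedge U^{-p}). \tag{5}$$
We derive $U\vdash T_k$ for $k=0,\dots,|V|+1$, with $T_k$ as in Lemma 1(4). The case $k=0$ is immediate. From $U\vdash T_k$, the substitution rule gives $U^{-p}\vdash T_k^{-p}$ for each $p$. Hence $p\wedge U^{-p}\vdash T_{k+1}$, and (5) gives $U\vdash T_{k+1}$.

The last of these sequents refutes $U$, and (E1) then refutes $\Gamma$. ∎

Our final theorem parallels the characterisation of lower bounds for QBF Frege systems by Beyersdorff and Pich (2016). The sequents in its proof use the saturation technique of Eiter and Gottlob (1993).

**Theorem 19.** *MLK is polynomially bounded if and only if $\mathrm{LK}^\bot$ is polynomially bounded and every language in NP has polynomial-size formulae.*

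*Proof.* Assume the two conditions, and let $S$ be true. Whether a set of atoms contains a model of a given formula is an NP question. So there is a formula $U$ over $V$, of size polynomial in $|S|$, whose models are exactly the supersets of models of $\Gamma$. Its locally minimal models are the minimal models of $\Gamma$. Hence (E1) and (E2) are true and have polynomial-size $\mathrm{LK}^\bot$-proofs. Lemma 17 gives a polynomial-size MLK-proof of $S$.

Conversely, assume that MLK is polynomially bounded. For a true classical sequent $\Pi\vdash\Lambda$, apply Theorem 18 to $\Pi,\neg\bigvee\Lambda\vdash_M\emptyset$. This shows that $\mathrm{LK}^\bot$ is polynomially bounded, and so $\mathrm{NP}=\mathrm{coNP}$.

Let $K\in\mathrm{NP}$ have characteristic function $\chi$, and fix an input length $n$. By the Cook–Levin theorem, applied to $K$ and its complement, there are polynomial-size formulae $A_0(\vec a,\vec w_0)$ and $A_1(\vec a,\vec w_1)$ such that $A_c(s,\vec w_c)$ is satisfiable exactly if $\chi(s)=c$. We take $\vec w_0$ and $\vec w_1$ disjoint. Let $Y_c$ consist of the atoms $\vec w_c$ and one new atom $u_c$, and consider
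$$\mathrm{Dual},\quad A_0\vee\bigwedge Y_0,\quad A_1\vee\bigwedge Y_1\ \vdash_M\ \neg u_0,\neg u_1 .$$

This sequent is true. Indeed, let $M\supseteq D_s$ be a model of the antecedent containing $u_c$, where $c=\chi(s)$. If $M\models A_c$, we can delete $u_c$. Otherwise $Y_c\subseteq M$, and we can shrink $Y_c$ to a satisfying assignment for $A_c(s,\vec w_c)$ that omits $u_c$. In neither case is $M$ minimal.

By our assumption and Lemma 5, the sequent has a polynomial-size envelope $U$. The model $M_s=D_s\cup Y_0\cup Y_1$ satisfies $\gamma\wedge\neg\delta$. By (E1) and Lemma 4, some $p\in M_s$ has $M_s\setminus\{p\}\models U$.

For every such $p$, Lemma 4 shows that $M_s\setminus\{p\}$ contains a model of $\Gamma$. This model includes $D_s$, so $p\in Y_c$ for some $c$. It falsifies $\bigwedge Y_c$ and therefore satisfies $A_c$, which means that $c=\chi(s)$. Thus
$$s\in K\iff M_s\setminus\{p\}\models U\ \text{ for some }p\in Y_1 .$$
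The right-hand side is a disjunction of $|Y_1|$ copies of $U$, with constants and literals substituted for atoms. It is a polynomial-size formula for $K$ on inputs of length $n$. ∎

## 8 Conclusion

Envelopes account for the full strength of MLK. They extend the simulation of OTAB to LOOP, and after padding to EMC, with tree-like proofs in both cases. They also identify the two possible sources of superpolynomial lower bounds for MLK: lower bounds for $\mathrm{LK}^\bot$, and formula lower bounds for NP.

Two questions remain. First, we do not know whether $\mathrm{LK}^\bot$ is p-equivalent to LK, to extended Frege, or to neither. By Theorem 18, an answer would locate MLK among the classical refutation systems. Second, Theorem 16 separates MLK from MC under an exponential hardness assumption. It would be interesting to know whether a superpolynomial formula lower bound for NP already suffices.
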